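\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lam}{\lambda}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\uG}{\underline{\Gamma}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{A centered proximal bundle variant with optimal\\
dimension-free oracle complexity for nonsmooth convex sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
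\maketitle

\begin{abstract}
This paper determines, up to a universal constant, the dimension-free oracle complexity of minimizing a known $\mu$-convex function $h$, $\mu\ge0$, plus a sum of nonsmooth convex components. One oracle call evaluates all components at one point of $\dom h$. The subgradients of each component lie in an unknown ellipsoid, and $S(N)$ bounds the sum, over the components, of the $N$ largest squared semi-axes. If a solution lies within distance $R_0$ of the initial point, the optimal number of calls for accuracy $\eps$ is of the order of the least $N$ such that
\[
\min\Big\{R_0\sqrt{S(N)}/N,\ S(N)/(\mu N^2)\Big\}\le\eps .
\]
For components of at most $k$ variables, this replaces the classical order $\eps^{-2}$ by $\min\{\eps^{-2},\sqrt k\,\eps^{-1}\}$, however many components there are. The upper bound is attained by a deterministic proximal bundle variant, for a large range of initial prox stepsizes. Its subproblems are convex programs with log-determinant terms, which are assumed to be solved exactly. The lower bound holds for all randomized methods that query in $\dom h$, on instances whose size is polynomial in the number of calls.
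\end{abstract}

\section{Introduction}\label{sec:intro}

The goal of this paper is to find out how much a bundle method can gain, in the worst case, from knowing that its objective function is a sum of simpler functions.

The problem under consideration is
\begin{equation}\label{eq:prob}
\phi^*:=\min\Big\{\phi(x):=f(x)+h(x):x\in\R^n\Big\},\qquad f(x):=\sum_{i=1}^m f_i(A_ix),
\end{equation}
where: i) $h$ is a known closed $\mu$-convex function, $\mu\ge0$; ii) the matrices $A_i$ are known and scaled so that $\sum_iA_i^TA_i\preceq I$; and iii) the convex functions $f_i$ are unknown, and an oracle returns a value and a subgradient of each of them at $A_ix$ for any given $x\in\dom h$. This is the usual setting of Lagrangian relaxation and Benders decomposition. In the block separable case, the $A_i$ select disjoint groups of variables, which are coupled only through $h$.

Liang and Monteiro \cite{LM21} treat $f$ as a single black box with subgradients bounded by $M_f$. They show that their relaxed proximal bundle (RPB) method finds an $\eps$-solution in $\cO(1+M_f^2d_0^2/\eps^2)$ iterations for a large range of prox stepsizes, where $d_0$ is the initial distance to the solution set. This is optimal for a black box, but it is also the complexity of the subgradient method. In applications, bundle methods often keep one cutting-plane model per component, and good accuracy is observed after few iterations (see, e.g., \cite{PZB22}). The bound above does not reflect this structure.

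The centered proximal bundle (CPB) method presented here keeps one model per component and uses the serious test of RPB. It differs mainly in its trial points, which are obtained by inscribing ellipsoids, at several heights, in the epigraph of each model.

{\bf Contributions.}
Assume that the subgradients of $f_i$ lie in an ellipsoid centered at the origin, and let $\sigma_j^2$ bound the sum over $i$ of the squared $j$-th largest semi-axes. Given $R_0\ge d_0$, define
\begin{equation}\label{eq:def}
S(N):=\sum_{j=1}^N\sigma_j^2,\quad
E(N):=\min\left\{\frac{R_0\sqrt{S(N)}}{N},\frac{S(N)}{\mu N^2}\right\},\quad
N_{\eps}:=\min\{N\ge1:E(N)\le\eps\}.
\end{equation}
Two results are proved.
\begin{itemize}
\item[1)] CPB, with exact subproblem solutions, finds an $\eps$-solution in $\cO(N_{\eps})$ oracle calls for every initial prox stepsize in $[\eps/(C\sigma_1^2),CR_0^2/\eps]$, where $C\ge1$ is a universal constant (Theorem~\ref{thm:main}). It uses $\mu$, but needs neither the ellipsoids nor any Lipschitz constant.
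\item[2)] For every nonincreasing sequence $(\sigma_j)$ and every $(\mu,R_0,\eps)$, any randomized method which queries in $\dom h$ and is not given the ellipsoids needs $\Omega(N_{\eps})$ calls on some block separable instance (Theorem~\ref{thm:lb} and Corollary~\ref{cor:opt}). Here $m$ and $n$ are allowed to be polynomial in $N_{\eps}$.
\end{itemize}
A constant sequence $(\sigma_j)$ gives the classical black-box complexity. If instead $f_i$ has at most $k$ variables and subgradients bounded by $M_i$, with $\sum_iM_i^2\le M^2$, then the complexity is of order
\begin{equation}\label{eq:rank}
1+\min\{\rho^2,\sqrt k\,\rho\},\qquad \rho:=\min\left\{\frac{MR_0}{\eps},\frac{M}{\sqrt{\mu\eps}}\right\}.
\end{equation}
Thus small components reduce the black-box complexity $\rho^2$ to its square root, for every coupling function $h$. No better dimension-free bound holds in this oracle model, even for sums of functions of one variable.

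{\bf Related works.}
Complexity bounds for proximal bundle methods are given in \cite{DG23,Kiw00,LM21,LM24}. For Lipschitz convex functions without further structure, they cannot improve on the order $\eps^{-2}$ \cite{NY83}. Lin and Zhang \cite{LZ26} prove linear convergence under quadratic growth and piecewise smoothness. Their worst-case bound grows with the number of pieces of the whole objective, which can be exponential in $m$ for a separable sum. Componentwise models go back at least to \cite{BL88}. Parshakova, Zhang and Boyd \cite{PZB22} use them for the block separable case of \eqref{eq:prob}, and prove asymptotic convergence.

The closest complexity result is that of Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY22}, who also place a barrier on an outer model of each component. They need a number of component evaluations that is logarithmic in $1/\eps$ and nearly linear in the total number of variables of all components. That bound is better at high accuracy, whereas \eqref{eq:rank} does not depend on $m$. Smoothing and splitting methods \cite{CP11,Nes05} have complexity of order $1/\eps$, but require proximal mappings of the $f_i$. Emulating one such mapping by a cutting-plane method costs about $k\log(1/\eps)$ calls, at points which need not lie in $\dom h$. The lower bounds of order $1/\eps$ in \cite{OX21,WS16} rely on high-dimensional components or on limited access to a coupling matrix. Here the components may be univariate and the coupling is fully known.

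Several ingredients are borrowed. Central trial points in decomposition were used in \cite{GHV92}. Lemma~\ref{lem:ell} is a midpoint form of the volume inequality behind the method of inscribed ellipsoids \cite{Kha90,TKE88}. A square root of the dimension also arises in nested convex body chasing \cite{BKLLS20}, and bounds on the movement of centers are used for first-order complexity in \cite{MG26}. The lower bound combines string guessing \cite{BGP17} with the idea of pointer chasing \cite{NW93}. The analysis of the prox-center updates follows \cite{LM21}.

{\bf Organization of the paper.}
Section~\ref{sec:ass} states the assumptions and reviews RPB. Section~\ref{sec:cpb} describes CPB and its complexity. Section~\ref{sec:null} bounds the number of null iterations, and Section~\ref{sec:serious} proves Theorem~\ref{thm:main}. Section~\ref{sec:opt} presents the lower bound, which is proved in Appendix~\ref{sec:lb}. Section~\ref{sec:end} discusses limitations and open questions.

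\subsection{Basic definitions and notation}

The norm $\|\cdot\|$ is Euclidean, $B$ is its closed unit ball, and $\|\cdot\|_F$ is the Frobenius norm. A function is $\mu$-convex if it remains convex after subtracting $\mu\|\cdot\|^2/2$. We write $[t]_+=\max\{t,0\}$ and $\log_+t=\log\max\{t,1\}$, and we set $a/0=\infty$ for $a>0$ and $1/\infty=0$. For $D\succeq0$, $\sigma_j(D)$ is the $j$-th largest eigenvalue of $D$, or zero if $j$ exceeds its order. For $Q\succ0$, let $\|a\|_Q=(a^TQa)^{1/2}$ and $\cE(z,Q)=z+Q^{1/2}B$. This ellipsoid lies in the halfspace $\{\inner a\cdot\le\beta\}$ if and only if $\inner az+\|a\|_Q\le\beta$.

\section{Assumptions and the RPB method}\label{sec:ass}

This section first describes the instances under consideration, and then recalls the part of RPB that CPB retains.

\subsection{Assumptions}

A \emph{profile} is a sequence $\sigma=(\sigma_j)_{j\ge1}$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$ and $\sigma_1>0$. For some profile $\sigma$ and scalars $\mu\ge0$ and $R_0>0$, we assume:
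\begin{itemize}
\item[(A1)] $h$ is proper, closed and $\mu$-convex, $\sum_iA_i^TA_i\preceq I$, each $f_i$ is proper, closed and convex, and for every $x\in\dom h$ the oracle returns $f_i(A_ix)$ and some $g_i(x)\in\partial f_i(A_ix)$ for $i=1,\dots,m$;
\item[(A2)] problem \eqref{eq:prob} has a solution $x^*$ with $\|x^*-x_0\|\le R_0$, where $x_0\in\dom h$ is the initial point;
\item[(A3)] there are matrices $D_i\succeq0$ such that $g_i(x)\in D_iB$ for all $x\in\dom h$ and all $i$, and
\[
\sum_{i=1}^m\sigma_j(D_i)^2\le\sigma_j^2\qquad\forall j\ge1.
\]
\end{itemize}
An $\eps$-solution is a point $x\in\dom h$ with $\phi(x)-\phi^*\le\eps$.

Three remarks are in order. First, the matrices $D_i$ are not given to the method. Second, the setting of \cite{LM21} is obtained with $m=1$, $A_1=I$ and $D_1=M_fI$. No Lipschitz condition on $h$ is imposed. Third, if the vectors $g_i(x)$ have norm at most $M_i$ and span a subspace of dimension $k_i$, then $D_i$ can be taken as $M_i$ times the projector onto that subspace. We call $k_i$ the \emph{rank} of the component. It is at most the number of variables of $f_i$.

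Since $S(N)$ is nondecreasing and $S(N)/N$ is nonincreasing, we have
\begin{equation}\label{eq:S}
S(N)\le\max\{1,N/N'\}\,S(N')\qquad\forall N,N'\ge1 .
\end{equation}

\subsection{Review of the RPB method}

Given a prox-center $x^c$ and a prox stepsize $\lam$, let
\begin{equation}\label{eq:psi}
\psi:=h+\frac1{2\lam}\|\cdot-x^c\|^2,\qquad \tl:=\Big(\mu+\frac1\lam\Big)^{-1},
\end{equation}
so that $\psi$ is $(1/\tl)$-convex. When $\mu>0$ we allow $\lam=\infty$. A finite set $\cC\subset\dom h$ of queried points defines the cutting-plane models
\begin{equation}\label{eq:L}
L_i(y):=\max\{f_i(A_ix)+\inner{g_i(x)}{y-A_ix}:x\in\cC\}\le f_i(y).
\end{equation}
Let $z$ and $\uG$ be the solution and the optimal value of
\begin{equation}\label{eq:plain}
\min_u\ \sum_{i=1}^mL_i(A_iu)+\psi(u),
\end{equation}
let $\tilde x$ minimize $f+\psi$ over $\cC$, and define the \emph{gap}
\begin{equation}\label{eq:gap}
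t:=(f+\psi)(\tilde x)-\uG\ge0.
\end{equation}
In essence, RPB (for which $m=1$) queries the oracle at $z$ and moves the prox-center to $z$ once $t\le\delta$, where $\delta$ is a tolerance. The gap after $j$ null iterations is shown in \cite{LM21} to be of order $1/j$. CPB uses other trial points in order to reduce it faster.

\section{The CPB method and main results}\label{sec:cpb}

The first subsection defines the centered models and the method. The second states its complexity.

\subsection{The CPB method}

Fix an integer $N\ge1$ and scalars $\eta,\tau_0>0$. Let $L:\R^p\to\R$ be the maximum of a finite list of affine functions, called cuts. Its \emph{height} $H$ is the least element of $\{\tau_0,2\tau_0,4\tau_0,\dots\}$ such that
\begin{equation}\label{eq:H}
H\ge\eta\|\nabla c\|^2\quad\text{for every cut $c$},
\end{equation}
and its set of \emph{levels} is $\cT:=\{\tau_0,2\tau_0,4\tau_0,\dots,H\}$. For $\tau\in\cT$ and a matrix $Q\succ0$ of order $p+1$ with leading $p\times p$ block $\bar Q$, let
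\begin{equation}\label{eq:omega}
\omega_\tau(Q):=\frac{\tr\bar Q}{\eta\tau}-p-\log\frac{\det Q}{16H^2(\eta\tau)^p}.
\end{equation}
The \emph{centered model} of $L$ is the function
\begin{equation}\label{eq:F}
F(y):=\min_{r,\,(Q_\tau)}\Big\{r+\frac1{8N}\sum_{\tau\in\cT}\tau\,\omega_\tau(Q_\tau):\ r\ge L(y),\ \ \cE\big((y,r+\tau),Q_\tau\big)\subset\epi L\ \ \forall\tau\in\cT\Big\}.
\end{equation}

\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent CPB$(x_0,\lam_1,\delta)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Set $x^c=\hat z=x_0$, $\lam=\lam_1$ and $\tau_0=\delta/(10m)$.
\item[1.] Define $\psi$ and $\tl$ by \eqref{eq:psi}. Call the oracle at the minimizer $u_0$ of $\psi$. Set $\cC=\{u_0\}$ and $N=1$.
\item[2.] Set $\eta=\tl/N$ and perform the following null iteration $600N$ times. Let $F_i$ be the centered model of the function $L_i$ in \eqref{eq:L}, compute a solution $x$ of
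\begin{equation}\label{eq:sub}
\min_u\ \sum_{i=1}^mF_i(A_iu)+\psi(u),
\end{equation}
call the oracle at $x$, and add $x$ to $\cC$.
\item[3.] Compute $z$, $\tilde x$ and $t$ as in \eqref{eq:plain} and \eqref{eq:gap}. {\bf If} $t\le\delta$,
\begin{itemize}
\item[3.a)] {\bf then} perform a serious update: replace $\hat z$ by $\tilde x$ if $\phi(\tilde x)<\phi(\hat z)$; set $x^c=z$; set $\lam\leftarrow2\lam$ if $\lam\mu<1$, and $\lam\leftarrow\infty$ otherwise; go to step 1;
\item[3.b)] {\bf else} set $N\leftarrow2N$ and go to step 2.
\end{itemize}
\end{itemize}
\rule[0.5ex]{\columnwidth}{1pt}

One execution of step 2 is called a \emph{phase}. The steps from step 1 to the next serious update form a \emph{cycle}. The candidate solution is $\hat z$.

We comment on the subproblem. First, all its solutions lie in $\dom h$, so the oracle can be called there. Second, it is an explicit convex program. Indeed, write $Q_\tau=G_\tau^2$ with $G_\tau\succ0$. The inclusion in \eqref{eq:F} becomes the second-order cone constraints
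\[
c(y)+\|G_\tau(\nabla c,-1)\|\le r+\tau\quad\text{for every cut $c$},
\]
and $\omega_\tau$ becomes a convex quadratic minus $2\log\det G_\tau$. Each component has $\cO(\log(2+m\tl\sigma_1^2/\delta))$ levels. Third, the purpose of the levels is as follows. A new cut which exceeds $F(y)$ by $e$ cuts off the center of the ellipsoid at a level $\tau\approx e$. This costs a constant in $\omega_\tau$, and hence raises the optimal value of \eqref{eq:sub} by about $e/N$. The increase is linear in $e$, rather than quadratic as in the usual analysis of null iterations, and it adds up over the components.

\subsection{A general complexity bound for CPB}

The following result is proved in Section~\ref{sec:serious}. Let $R:=\min\{R_0,\sqrt{\eps/\mu}\}$, and note that
\begin{equation}\label{eq:equiv}
E(N)\le\eps\iff R^2S(N)\le\eps^2N^2 .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\eps>0$, $C\ge1$ and $0<\lam_1\le CR_0^2/\eps$. Then the point $\hat z$ of CPB$(x_0,\lam_1,\eps/2)$ is an $\eps$-solution after
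\[
\cO\left(N_{\eps}+\log\Big(1+\frac{R^2}{\lam_1\eps}\Big)\right)
\]
oracle calls, where $N_{\eps}$ is as in \eqref{eq:def}. This bound is $\cO(N_{\eps})$ if $\lam_1\ge\eps/(C\sigma_1^2)$, and also if $\lam_1=R_0^2/\eps$. The constants in $\cO(\cdot)$ depend only on $C$.
\end{theorem}

\begin{corollary}\label{cor:cases}
Under the assumptions of Theorem~\ref{thm:main}, the following statements hold:
\begin{itemize}
\item[a)] if every component has rank at most $k$, $\|g_i(\cdot)\|\le M_i$ and $\sum_iM_i^2\le M^2$ with $M>0$, then the profile can be chosen so that $N_{\eps}=\lceil\min\{\rho^2,\sqrt k\,\rho\}\rceil$, where $\rho$ is as in \eqref{eq:rank};
\item[b)] if $K^2:=\sum_i\|D_i\|_F^2>0$, then the profile can be chosen so that $N_{\eps}\le\lceil KR/\eps\rceil$.
\end{itemize}
\end{corollary}

\begin{proof}
For a), take $\sigma_j=M$ for $j\le k$ and $\sigma_j=0$ otherwise. Then $S(N)=M^2\min\{N,k\}$, and $\rho=MR/\eps$. For b), take $\sigma_j^2=\sum_i\sigma_j(D_i)^2$, so that $S(N)\le K^2$. In both cases apply \eqref{eq:equiv}.
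\end{proof}

We illustrate these bounds. First, with ranks $k_i$ that differ between components, b) applies with $K^2=\sum_ik_iM_i^2$. Second, consider a Lagrangian dual function
\[
f(x)=\sum_i\max\{\inner x{B_iy}-c_i(y):y\in Y_i\},
\]
with $Y_i\subset r_iB$ and attained maxima. Take $A_i=\sqrt{w_i}\,I$, where the $w_i$ are proportional to $r_i\|B_i\|_F$ and sum to one. Then b) applies with $K=\sum_ir_i\|B_i\|_F$, without any smoothness or convexity assumption on $c_i$ and $Y_i$. Third, low rank is not necessary. If $\mu=0$, $R_0=1$ and $\sigma_j=j^{-\alpha}$, then $N_{\eps}$ is of order $\eps^{-2/(1+2\alpha)}$ for fixed $0\le\alpha<1/2$, and of order $\eps^{-1}$ for fixed $\alpha>1/2$.

\section{Analysis of null iterations}\label{sec:null}

The first subsection studies a single centered model. The second combines the components and bounds the gap at the end of each phase.

\subsection{Properties of the centered model}

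Throughout this subsection, $N$, $\eta$ and $\tau_0$ are fixed, and $L$, $H$, $\cT$ and $F$ are as in \eqref{eq:H}--\eqref{eq:F}. The first result shows that $F$ is well defined and close to $L$.

\begin{lemma}\label{lem:basic}
The following statements hold:
\begin{itemize}
\item[a)] the minimum in \eqref{eq:F} is attained, and every optimal solution satisfies $\omega_\tau(Q_\tau)\ge1/2$ for all $\tau\in\cT$; in particular, $F(y)\ge r\ge L(y)$;
\item[b)] $F$ is Lipschitz continuous;
\item[c)] if $D\succeq0$ and $\nabla c\in DB$ for every cut $c$, then
\[
F\le L+\frac{7\eta}{N}\sum_{j=1}^N\sigma_j(D)^2+3\tau_0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Consider a feasible point of \eqref{eq:F} and let $u:=r-L(y)\ge0$. Fix $\tau$ and put $X:=\bar Q_\tau/(\eta\tau)$ and $s:=\min_a\|(a,-1)\|_{Q_\tau}$. The number $s^2$ is the Schur complement of $\bar Q_\tau$, so $\det Q_\tau=s^2\det\bar Q_\tau$ and
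\begin{equation}\label{eq:split}
\omega_\tau(Q_\tau)=(\tr X-p-\log\det X)+2\log(4H/s).
\end{equation}
The first term is nonnegative. The constraint for a cut that is active at $y$ gives $s\le u+\tau\le u+H$. Hence
\begin{equation}\label{eq:omlow}
\omega_\tau(Q_\tau)\ge2\log\frac{4H}{u+H}\ge2\log4-\frac{2u}H .
\end{equation}
Let $w:=\sum_{\tau\in\cT}\tau/(8N)\le H/4$. By \eqref{eq:omlow}, the objective value is at least $L(y)+u/2+2w\log4$.

On the other hand, the point $r=L(y)+H$, $Q_\tau=\Diag(\eta\tau I,H^2)$ is feasible, because $\eta\tau\|\nabla c\|^2+H^2\le(H+\tau)^2$ by \eqref{eq:H}. Its value is $L(y)+H+2w\log4$. Thus every feasible point with no larger value has $u\le2H$, and then $\omega_\tau(Q_\tau)\ge2\log(4/3)>1/2$ by \eqref{eq:omlow}.

On this sublevel set each $\omega_\tau(Q_\tau)$ is therefore also bounded above. By \eqref{eq:split} and $s\le3H$, both $s$ and the eigenvalues of $X$ stay in a compact subset of $(0,\infty)$. The last diagonal entry of $Q_\tau$ is bounded as well, since $\|(0,1)\|_{Q_\tau}\le\|(\nabla c,-1)\|_{Q_\tau}+\|(\nabla c,0)\|_{Q_\tau}$. So $Q_\tau$ is bounded and its determinant is bounded away from zero. The sublevel set is thus compact, and the minimum is attained.

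b) Replacing $y$ by $y'$ and increasing $r$ by $\|y-y'\|\max_c\|\nabla c\|$ preserves feasibility.

c) Work in an orthonormal eigenbasis of $D$, ordered by decreasing eigenvalues, and let $H_j:=\eta\sigma_j(D)^2$. Choose $r=L(y)+H_N/2$ and
\[
Q_\tau=\Diag(\eta\tau\theta_1,\dots,\eta\tau\theta_p,\tau^2/2),\qquad
\theta_j:=\begin{cases}\min\{1,\tau/(2H_j)\},&j<N,\\ 1,&j\ge N.\end{cases}
\]
For $g\in DB$ we have
\[
\|(g,-1)\|_{Q_\tau}^2\le\max_j\tau\theta_jH_j+\tau^2/2\le\tau^2+\tau H_N\le(\tau+H_N/2)^2,
\]
so this choice is feasible. Moreover,
\[
\omega_\tau(Q_\tau)\le\sum_{j<N}\log_+\frac{2H_j}\tau+2\log\frac{6H}\tau .
\]
The intervals $(\tau/2,\tau]$, $\tau\in\cT$, are disjoint. Hence, for every $a\ge0$,
\[
\sum_{\tau\in\cT}\tau\log_+(a/\tau)\le2\int_0^\infty\log_+(a/\xi)\,d\xi=2a.
\]
It follows that
\[
F(y)-L(y)\le\frac{H_N}2+\frac1{8N}\Big(4\sum_{j<N}H_j+24H\Big)\le\frac1N\sum_{j\le N}H_j+\frac{3H}N .
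\]
The minimality of $H$ gives $H\le\tau_0+2H_1$, and c) follows.
\end{proof}

By a) and b), and the strong convexity of $\psi$, subproblem \eqref{eq:sub} has a solution. The next lemma is the geometric tool of the analysis. Its argument is adapted from \cite{Kha90,TKE88}.

\begin{lemma}\label{lem:ell}
Let a polyhedron $P$ contain $\cE(z,Q)$ and $\cE(z',Q')$. Put $\bar z:=(z+z')/2$, $\Delta:=(z'-z)/2$ and $\nu:=(\log\det Q+\log\det Q')/2$. Then:
\begin{itemize}
\item[a)] $P$ contains an ellipsoid $\cE(\bar z,Q^\circ)$ with $Q^\circ\preceq(Q+Q')/2$ and $\log\det Q^\circ\ge\nu$;
\item[b)] if $z$ is not in the interior of $\cE(z',Q')$, then $P$ contains an ellipsoid $\cE(\bar z,Q^\circ)$ with $Q^\circ\preceq(Q+Q')/2+\Delta\Delta^T$ and $\log\det Q^\circ\ge\nu+1/9$.
\end{itemize}
\end{lemma}

\begin{proof}
Both statements are invariant under invertible linear maps. We may thus assume that $Q$ is diagonal and $Q'=Q^{-1}$, so that $\nu=0$. Let $\inner a\cdot\le\beta$ be an inequality defining $P$, and let $s\ge\|a\|_Q$ and $s'\ge\|a\|_{Q^{-1}}$ be its slacks at $z$ and $z'$. By the Cauchy--Schwarz inequality, $ss'\ge\|a\|^2$. The slack $\bar s=(s+s')/2$ at $\bar z$ therefore satisfies
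\[
\bar s^2=ss'+\inner a\Delta^2\ge\|a\|^2_{Q_1},\qquad
\bar s^2=\frac{s^2+s'^2+2ss'}4\ge\|a\|_{Q_2}^2,
\]
where $Q_1:=I+\Delta\Delta^T$ and $Q_2:=(Q+Q^{-1}+2I)/4$. Hence $P$ contains both $\cE(\bar z,Q_1)$ and $\cE(\bar z,Q_2)$. Since $I\preceq Q_2\preceq(Q+Q^{-1})/2$, the matrix $Q_2$ proves a).

For b), suppose first that $Q$ has an eigenvalue of at least $2$. Then $\det Q_2\ge9/8$. Otherwise, the hypothesis gives $1\le4\Delta^TQ\Delta\le8\|\Delta\|^2$, and so $\det Q_1\ge9/8$. Since $\log(9/8)\ge1/9$, one of the two matrices proves b).
\end{proof}

We can now quantify the effect of one new cut.

\begin{lemma}\label{lem:cut}
Add a cut $c$ to the list defining $L$, and let $H^+$ and $F^+$ be the resulting height and centered model. Let $y,y'\in\R^p$ and $e:=c(y)-F(y)$. Then
\begin{equation}\label{eq:cut}
2F\Big(\frac{y+y'}2\Big)\le F(y)+F^+(y')+\frac{\|y-y'\|^2}{16\eta N}-\frac{[\min\{e,H^+\}-\tau_0]_+}{72N}.
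\end{equation}
\end{lemma}

\begin{proof}
Let $\cT^+\supset\cT$ and $\omega_\tau^+\ge\omega_\tau$ be the levels and the functions \eqref{eq:omega} associated with $H^+\ge H$. Let $(r,(Q_\tau))$ be optimal for $F(y)$, and let $(r',(Q'_\tau))$ be optimal for $F^+(y')$. For $\tau\in\cT$, both $\cE((y,r+\tau),Q_\tau)$ and $\cE((y',r'+\tau),Q'_\tau)$ lie in $\epi L$. Lemma~\ref{lem:ell}(a) gives matrices $Q^\circ_\tau$ such that
\[
2\omega_\tau(Q^\circ_\tau)\le\omega_\tau(Q_\tau)+\omega^+_\tau(Q'_\tau).
\]
Together with $(r+r')/2$, they are feasible for \eqref{eq:F} at $\bar y:=(y+y')/2$. Hence
\begin{equation}\label{eq:mid}
2F(\bar y)\le F(y)+F^+(y')-\frac1{8N}\sum_{\tau\in\cT^+\setminus\cT}\tau\,\omega_\tau^+(Q'_\tau).
\end{equation}
If $H^+>H$, the subtracted term is at least $H^+/(16N)$ by Lemma~\ref{lem:basic}(a), and \eqref{eq:cut} follows. If $H^+=H$ and $e\le\tau_0$, then \eqref{eq:cut} follows directly from \eqref{eq:mid}.

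Assume now that $H^+=H$ and $e>\tau_0$. Let $\tau$ be the largest level not exceeding $e$, so that $\tau\ge\min\{e,H\}/2$. By Lemma~\ref{lem:basic}(a),
\[
c(y)=F(y)+e\ge r+\tau.
\]
Thus $(y,r+\tau)$ is not in the interior of $\epi c$, which contains $\cE((y',r'+\tau),Q'_\tau)$. At this one level, take $Q^\circ_\tau$ from Lemma~\ref{lem:ell}(b) instead. Then
\[
2\omega_\tau(Q^\circ_\tau)\le\omega_\tau(Q_\tau)+\omega_\tau(Q'_\tau)+\frac{\|y-y'\|^2}{2\eta\tau}-\frac29 .
\]
This level has weight $\tau/(8N)$. The right-hand side of \eqref{eq:mid} therefore changes by $\|y-y'\|^2/(16\eta N)-\tau/(36N)$, which proves \eqref{eq:cut}.
\end{proof}

\subsection{An upper bound on the gap}

The next lemma shows that a phase divides the gap by eight, up to the error of the centered models.

\begin{lemma}\label{lem:phase}
Let $t$ and $t^+$ be the gaps \eqref{eq:gap} before and after a phase with parameter $N$. Then
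\[
t^+\le\frac t8+\frac{8\tl S(N)}{N^2}+\frac{7\delta}{16}.
\]
\end{lemma}

\begin{proof}
Let $J:=600N$. For $j=1,\dots,J$, let $x_j$ and $\Gamma_j$ be the solution and the optimal value of \eqref{eq:sub} in the $j$-th iteration of the phase. Let $F_{ij}$ and $H_{ij}$ be the centered model and the height of component $i$ in that iteration. For the analysis only, define the same objects for $j=J+1$ from the final set $\cC$, with the same $N$. Put
\[
e_{ij}:=f_i(A_ix_j)-F_{ij}(A_ix_j),\qquad\text{so that}\qquad\sum_ie_{ij}=(f+\psi)(x_j)-\Gamma_j .
\]

The objective of the $j$-th subproblem is at least $\Gamma_j$ at $(x_j+x_{j+1})/2$. To bound it from above, apply Lemma~\ref{lem:cut} to each component with $y=A_ix_j$ and $y'=A_ix_{j+1}$, and use
\[
2\psi\Big(\frac{x_j+x_{j+1}}2\Big)\le\psi(x_j)+\psi(x_{j+1})-\frac{\|x_{j+1}-x_j\|^2}{4\tl}.
\]
Since $\eta N=\tl$ and $\sum_iA_i^TA_i\preceq I$, this gives, for $j=1,\dots,J$,
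\begin{equation}\label{eq:prog}
72N(\Gamma_{j+1}-\Gamma_j)\ge\frac{27}{2\eta}\|x_{j+1}-x_j\|^2+\sum_i[\min\{e_{ij},H_{i,j+1}\}-\tau_0]_+ .
\end{equation}

We next remove the truncation at $H_{i,j+1}$. For $2\le j\le J$, the function $F_{ij}$ majorizes the cut generated at $x_{j-1}$. By the convexity of $f_i$ and \eqref{eq:H},
\[
e_{ij}\le\inner{g_i(x_j)-g_i(x_{j-1})}{A_i(x_j-x_{j-1})}\le2\sqrt{H_{i,j+1}/\eta}\ \|A_i(x_j-x_{j-1})\| .
\]
If $e_{ij}>H_{i,j+1}$, it follows that $e_{ij}\le e_{ij}^2/H_{i,j+1}\le4\|A_i(x_j-x_{j-1})\|^2/\eta$. Hence in all cases
\[
e_{ij}-\tau_0\le[\min\{e_{ij},H_{i,j+1}\}-\tau_0]_++\frac4\eta\|A_i(x_j-x_{j-1})\|^2 .
\]
Sum this over $i$ and over $j=2,\dots,J$, and compare with the sum of \eqref{eq:prog} over $j=1,\dots,J$. We obtain
\begin{equation}\label{eq:sum}
\sum_{j=2}^J\big[(f+\psi)(x_j)-\Gamma_j-m\tau_0\big]\le72N(\Gamma_{J+1}-\Gamma_1).
\end{equation}

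Let $b:=7\tl S(N)/N^2+3m\tau_0$, and let $\uG$ and $\uG^+$ be the optimal values of \eqref{eq:plain} before and after the phase. Lemma~\ref{lem:basic} and (A3) give $\Gamma_1\ge\uG$ and $\Gamma_j\le\uG^++b$ for all $j\le J+1$. Hence each bracket in \eqref{eq:sum} is at least $t^+-b-m\tau_0$. Also, $\uG^+\le\min(f+\psi)\le\uG+t$, so $\Gamma_{J+1}-\Gamma_1\le t+b$. Since $J-1\ge576N$, we conclude that
\[
t^+\le\frac{t+b}8+b+m\tau_0 .
\]
The lemma follows from the definition of $b$ and $m\tau_0=\delta/10$.
\end{proof}

The main result of this section is the following rate for the gap.

\begin{proposition}\label{prop:gap}
At the end of the phase with parameter $N$, the current cycle has made at most $1200N$ oracle calls, and
\[
t\le\frac{16\tl S(N)}{N^2}+\frac\delta2 .
\]
\end{proposition}

\begin{proof}
The number of calls is $1+600(1+2+4+\dots+N)\le1200N$. By Lemma~\ref{lem:phase}, it suffices to show that the gap before the phase is at most $64\tl S(N)/N^2+\delta/2$. For $N\ge2$ this follows by induction, since $S(N/2)\le S(N)$.

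For $N=1$, let $g:=\sum_iA_i^Tg_i(u_0)$. Then $\|g\|^2\le\sum_i\|g_i(u_0)\|^2\le\sigma_1^2$. As $u_0$ minimizes $\psi$,
\[
\uG\ge(f+\psi)(u_0)+\min_u\Big\{\inner g{u-u_0}+\frac{\|u-u_0\|^2}{2\tl}\Big\}\ge(f+\psi)(u_0)-\frac{\tl\sigma_1^2}2 .
\]
So the initial gap is at most $\tl S(1)/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:serious}

Let $\lam_\ell$ and $\tl_\ell$ be the stepsizes in cycle $\ell$, and put $\theta_\ell:=\tl_\ell\eps/R^2$. We first bound the length of a cycle, and then the number of cycles.

Since $\delta=\eps/2$, Proposition~\ref{prop:gap} shows that cycle $\ell$ ends no later than its first phase with $64\theta_\ell R^2S(N)\le\eps^2N^2$. By \eqref{eq:S} and \eqref{eq:equiv},
\[
R^2S(N)\le\eps^2\max\{N_{\eps}^2,NN_{\eps}\}.
\]
So the condition holds whenever $N\ge(8\sqrt{\theta_\ell}+64\theta_\ell)N_{\eps}$. The cycle is therefore finite, and it makes
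\begin{equation}\label{eq:cycle}
\cO\big(1+(\sqrt{\theta_\ell}+\theta_\ell)N_{\eps}\big)
\end{equation}
oracle calls.

Let $z_\ell$, $\tilde x_\ell$ and $\uG_\ell$ be the values of $z$, $\tilde x$ and $\uG$ at the end of cycle $\ell$, and let $z_0:=x_0$. The serious test gives $\phi(\tilde x_\ell)\le\uG_\ell+\delta$. The objective of \eqref{eq:plain} is $(1/\lam_\ell)$-convex and minorizes $f+\psi$. Evaluating it at $x^*$, we obtain
\begin{equation}\label{eq:outer}
\phi(\tilde x_\ell)-\phi^*\le\delta+\frac{\|z_{\ell-1}-x^*\|^2-\|z_\ell-x^*\|^2}{2\lam_\ell},
\end{equation}
where the fraction is zero if $\lam_\ell=\infty$.

Let $q$ be the first index with $\lam_q\ge R^2/\eps$. Since $R^2/\eps\le1/\mu$, the stepsize doubles after each earlier cycle. Hence $q\le2+\log_2(1+R^2/(\lam_1\eps))$. There are two cases.
\begin{itemize}
\item If $R=R_0$, multiply \eqref{eq:outer} by $\lam_\ell$ and sum over $\ell\le q$. This shows that $\phi(\hat z)-\phi^*\le\delta+R_0^2/(2\lam_q)\le\eps$ after cycle $q$.
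\item If $R<R_0$, then $R^2=\eps/\mu$ and $\lam_q\mu\ge1$. Thus $\lam_{q+1}=\infty$ and $\theta_{q+1}=1$, and \eqref{eq:outer} gives $\phi(\hat z)-\phi^*\le\delta$ after cycle $q+1$.
\end{itemize}

For $\ell<q$ we have $\theta_\ell\le2^{-(q-1-\ell)}$. If $q\ge2$, then $\theta_q\le2$. If $q=1$, then $\theta_q\le C$, because $\tl_1\le\min\{CR_0^2/\eps,1/\mu\}\le CR^2/\eps$. The sum of \eqref{eq:cycle} over the required cycles is therefore $\cO(q+N_{\eps})$, which is the first claim.

If $\lam_1\ge\eps/(C\sigma_1^2)$, then $R^2/(\lam_1\eps)\le CR^2S(N_{\eps})/\eps^2\le CN_{\eps}^2$. If $\lam_1=R_0^2/\eps$, then $R^2/(\lam_1\eps)\le1$. In both cases the logarithm is $\cO(N_{\eps})$. \qed

\section{Optimal complexity results for CPB}\label{sec:opt}

This section states the lower bound and deduces the optimality of CPB.

\subsection{A lower complexity bound}

Let $\mathcal I(\sigma,\mu,R_0)$ be the class of all instances satisfying (A1)--(A3), with arbitrary $m$ and $n$. A \emph{method with $T$ calls}, $T\ge1$, is given $\sigma$, $\mu$, $R_0$, $x_0$, $h$ and the matrices $A_i$. It calls the oracle at no more than $T$ adaptively chosen points of $\dom h$ and outputs a point $\hat x\in\dom h$. It may be randomized and may perform unlimited computation. In contrast to the lower bound in \cite{LM21}, no linear span condition is imposed.

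\begin{theorem}\label{thm:lb}
Let a profile $\sigma$, scalars $\mu\ge0$ and $R_0>0$, and a method with $T$ calls be given. There is an instance in $\mathcal I(\sigma,\mu,R_0)$ such that:
\begin{itemize}
\item[a)] with probability at least $1/3$, the output satisfies $\phi(\hat x)-\phi^*\ge10^{-4}E(T)$;
\item[b)] $f$ is block separable, $\dom h$ is a polytope of diameter at most $R_0$, and $m\le n=\cO(T^7)$;
\item[c)] if $\sigma_{k+1}=0$, then every block has at most $k+1$ variables; if $\sigma_2=0$, then every block has one variable.
\end{itemize}
\end{theorem}

\subsection{Optimality of CPB}

\begin{corollary}\label{cor:opt}
The following statements hold, with universal constants:
\begin{itemize}
\item[a)] the least $T$ for which some method with $T$ calls outputs an $\eps$-solution with probability at least $3/4$, on every instance in $\mathcal I(\sigma,\mu,R_0)$, is $\Theta(N_{\eps})$;
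\item[b)] for the class of block separable instances satisfying (A1) and (A2), with blocks of at most $k$ variables, $\|g_i(\cdot)\|\le M_i$ and $\sum_iM_i^2\le M^2$, the same quantity is of the order \eqref{eq:rank}. Here the method is given $M$ but not the individual $M_i$.
\end{itemize}
In both cases CPB attains the bound.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} with $\lam_1=R_0^2/\eps$ and from Corollary~\ref{cor:cases}(a). If a method with $T$ calls succeeds as in a), then Theorem~\ref{thm:lb} gives $E(T)\le10^4\eps$. By \eqref{eq:S}, $E(10^8T)\le10^{-4}E(T)\le\eps$, so $N_{\eps}\le10^8T$. For b), apply the same argument to the profile with $\sigma_j=M$ for $j\le k':=\max\{k-1,1\}$ and $\sigma_j=0$ otherwise. By Theorem~\ref{thm:lb}(b)--(c), the hard instances belong to the class in b), and $k'\ge k/2$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

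This paper shows that the dimension-free complexity of \eqref{eq:prob}, under (A1)--(A3) and with queries in $\dom h$, is governed by the single function $S(\cdot)$. A proximal bundle variant attains this complexity without knowing $S(\cdot)$.

Some limitations suggest further work. First, only oracle calls are counted. Subproblem \eqref{eq:sub} is much more expensive than the subproblem of RPB, it is assumed to be solved exactly, and the constants have not been optimized. It would be useful to obtain the same bound with quadratic subproblems. Second, CPB keeps all cuts within a cycle, and cut removal has not been analyzed. Third, optimality refers to bounds that do not depend on $m$ and $n$. For small $m$ and $n$ and high accuracy, cutting-plane methods \cite{DJLPY22,NY83} need fewer calls. Fourth, the proof of the lower bound uses that all components are queried at a common point of $\dom h$, and that the method is not told which components vanish. It makes no claim about stronger oracles.

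\begin{thebibliography}{99}
\small
\bibitem{BL88} J.~R. Birge and F.~V. Louveaux. A multicut algorithm for two-stage stochastic linear programs. \emph{European J. Oper. Res.}, 34, 1988.
\bibitem{BGP17} G.~Braun, C.~Guzm\'an, and S.~Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{BKLLS20} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{Proc. SODA}, 2020.
\bibitem{CP11} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40, 2011.
\bibitem{DG23} M.~D\'iaz and B.~Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.}, 33, 2023.
\bibitem{DJLPY22} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
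\bibitem{GHV92} J.-L. Goffin, A.~Haurie, and J.-P. Vial. Decomposition and nondifferentiable optimization with the projective algorithm. \emph{Management Sci.}, 38, 1992.
\bibitem{Kha90} L.~G. Khachiyan. An inequality for the volume of inscribed ellipsoids. \emph{Discrete Comput. Geom.}, 5, 1990.
\bibitem{Kiw00} K.~C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.}, 104, 2000.
\bibitem{LM21} J.~Liang and R.~D.~C. Monteiro. A proximal bundle variant with optimal iteration-complexity for a large range of prox stepsizes. \emph{SIAM J. Optim.}, 31, 2021. arXiv:2003.11457.
\bibitem{LM24} J.~Liang and R.~D.~C. Monteiro. A unified analysis of a class of proximal bundle methods for solving hybrid convex composite optimization problems. \emph{Math. Oper. Res.}, 49, 2024.
\bibitem{LZ26} Z.~Lin and Z.~Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.
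\bibitem{MG26} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{NY83} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes05} Y.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103, 2005.
\bibitem{NW93} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22, 1993.
\bibitem{OX21} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
\bibitem{PZB22} T.~Parshakova, F.~Zhang, and S.~Boyd. Implementation of an oracle-structured bundle method for distributed optimization. arXiv:2211.01418, 2022.
\bibitem{TKE88} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Math. Dokl.}, 37, 1988.
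\bibitem{WS16} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Proc. NeurIPS}, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

The feasible points of the hard instance describe unit flows in a layered graph. The objective penalizes flow that leaves a hidden path. A node of the path stays invisible until it receives noticeable flow, and it reveals its successor only after a hidden sign vector has been read. We first build an unscaled instance and then fit it to the given profile.

\medskip
\noindent{\bf The feasible set.}
Let $n_1,\dots,n_J$ be positive integers with sum $P\ge2T$. Let $q:=1/(16J)$, let $W=2^w$ be the least power of two with $W\ge96(T+1)J^2$, and let $V:=\mathbb F_2^w$. Consider numbers $\pi_\ell(v,v')\ge0$ and $p_\ell(v)$, and vectors $y_\ell(v)\in\R^{n_\ell-1}$, such that $p_1$ is the unit mass at $0\in V$ and
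\[
p_\ell(v)=\sum_{v'}\pi_\ell(v,v'),\qquad p_{\ell+1}(v')=\sum_v\pi_\ell(v,v'),\qquad\|y_\ell(v)\|_\infty\le p_\ell(v)
\]
for all $\ell\le J$ and $v,v'\in V$. Each $p_\ell$ is a probability vector. These data define a point $x$ with one block for each $(\ell,v,s)\in\{1,\dots,J\}\times V\times V$, namely
\[
x_{\ell,v,s}=(a_0,a_1,y_\ell(v))\in\R^{n_\ell+1},\qquad a_\beta:=\sum_{v':\,s\cdot v'=\beta}\pi_\ell(v,v'),
\]
where $s\cdot v'$ is computed modulo 2. Let $X$ be the polytope of all such points, and fix one representation for each $x\in X$. Since $a_0+a_1=p_\ell(v)$, we have $\|x_{\ell,v,s}\|^2\le n_\ell p_\ell(v)^2$. Hence
\begin{equation}\label{eq:norm}
\|x\|^2\le WP\qquad\forall x\in X .
\end{equation}

\noindent{\bf The components.}
The hidden data are nodes $v_2,\dots,v_{J+1}\in V$ and sign vectors $\xi_\ell\in\{-1,1\}^{n_\ell-1}$. Put $v_1:=0$. The component of block $(\ell,v,s)$ is zero if $v\ne v_\ell$. For $v=v_\ell$, let $\beta:=1-s\cdot v_{\ell+1}$. The component is then the maximum of the following ordered list of affine functions of $(a_0,a_1,y)$:
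\begin{equation}\label{eq:pieces}
0;\qquad a_0+a_1-\xi_{\ell,r}\,y_r-2q\quad(r=1,\dots,n_\ell-1);\qquad a_\beta-2q .
\end{equation}
The oracle returns the gradient of the first function in the list that attains the maximum. Let $f$ be the sum of all components.

\begin{lemma}\label{lem:inst}
For every choice of the hidden data and every $x\in X$, the following statements hold:
\begin{itemize}
\item[a)] $\min_Xf=0$;
\item[b)] if $\ell\le J$ and $p_\ell(v_\ell)\le q$, then all values and subgradients returned in layer $\ell$ are zero;
\item[c)] if $p_{J+1}(v_{J+1})\le q$, then $f(x)\ge W/4$;
\item[d)] the subgradients lie in ellipsoids $D_iB$ with $\sum_i\sigma_j(D_i)^2\le3W\,|\{\ell:n_\ell\ge j\}|$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Clearly $f\ge0$. Equality holds when all flow follows $v_1,\dots,v_{J+1}$ and $y_\ell(v_\ell)=\xi_\ell$.

b) Every function in \eqref{eq:pieces} after the first is at most $2p_\ell(v_\ell)-2q\le0$.

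c) For $v'\ne v_{\ell+1}$, exactly half of all $s\in V$ satisfy $s\cdot v'\ne s\cdot v_{\ell+1}$. Hence the sum of $a_\beta$ over the $W$ blocks $(\ell,v_\ell,s)$ equals
\[
\frac W2\big[p_\ell(v_\ell)-\pi_\ell(v_\ell,v_{\ell+1})\big]\ge\frac W2\big[p_\ell(v_\ell)-p_{\ell+1}(v_{\ell+1})\big].
\]
Summing over $\ell$ gives $f(x)\ge W(1-q)/2-2qWJ\ge W/4$.

d) Layer $\ell$ has $W$ nonzero components. Each has rank at most $n_\ell$ and subgradients of norm at most $\sqrt3$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let the hidden nodes and signs be independent and uniformly distributed. Then the output of any deterministic method with $T$ calls in $X$ satisfies $f(\hat x)\ge W/4$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
We run the method against a simulated oracle which reads the hidden data gradually. It keeps a counter $\ell$, initially $1$. When the counter is $\ell$, it has read $v_1,\dots,v_\ell$, the vectors $\xi_1,\dots,\xi_{\ell-1}$, possibly some entries of $\xi_\ell$, and nothing else. If $\ell=J+1$, it answers correctly. Otherwise it answers a query $x$ as follows.

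In layers before $\ell$ it answers correctly, using data already read. In layers after $\ell$, and in blocks $(\ell,v,s)$ with $v\ne v_\ell$, it returns zeros. For the blocks $(\ell,v_\ell,s)$, let $y=y_\ell(v_\ell)$. The oracle reads the unread entries $\xi_{\ell,r}$ in order of decreasing $|y_r|$, with ties broken by increasing $r$. It stops at the first \emph{hit}, meaning an index with $\xi_{\ell,r}=-\operatorname{sign}(y_r)$, where $\operatorname{sign}(0):=1$.
\begin{itemize}
\item Suppose that $r$ is a hit. The corresponding function in \eqref{eq:pieces} has value $p_\ell(v_\ell)+|y_r|-2q$. This is at least the value of the last function, and of every function whose sign is still unread. In case of equality, it precedes them in the list. So the correct answers are determined by the data read so far, and the oracle returns them.
\item If there is no hit, then all of $\xi_\ell$ has been read. The oracle reads $v_{\ell+1}$, answers correctly in layer $\ell$, and increases the counter for the next query.
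\end{itemize}
The answers depend only on data that have been read. Hence, conditionally on the history, the unread data remain independent and uniform.

Regard the output as one more query. Call a query \emph{lucky} if it is made when the counter is $\ell$ and satisfies $p_{\ell'}(v_{\ell'})>q$ for some $\ell'\in\{\ell+1,\dots,J+1\}$. Each $p_{\ell'}$ exceeds $q$ on fewer than $1/q$ nodes, and $v_{\ell'}$ is unread when the query is chosen. The probability that some query is lucky is therefore at most
\[
\frac{(T+1)J}{qW}\le\frac16.
\]
If no query is lucky, then all simulated answers are correct by Lemma~\ref{lem:inst}(b). In that case the simulated run coincides with the true run.

Each entry that is read is a hit with conditional probability $1/2$. After the run, read the remaining entries in a fixed order, and count those equal to $-1$ as hits. The total number $Z$ of hits is then binomial with parameters $P-J$ and $1/2$. Each call produces either one hit or one increase of the counter, as long as the counter is at most $J$. Hence the counter can reach $J+1$ within $T$ calls only if $Z+J\le T$. But with probability at least $1/2$ we have $Z\ge(P-J)/2$, and then $Z+J>P/2\ge T$.

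Thus, with probability at least $1/2-1/6=1/3$, no query is lucky and the counter is at most $J$ when the output is chosen. In that event the output satisfies $p_{J+1}(v_{J+1})\le q$, and Lemma~\ref{lem:inst}(c) applies.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lb}.}
Define $a>0$ by $a^2:=S(2T)/(4T)$, and let $J_j:=\lfloor\sigma_j^2/a^2\rfloor$ for $j=1,\dots,2T$. These integers are nonincreasing, and $J:=J_1\ge2$. Let
\[
n_\ell:=|\{j\le2T:J_j\ge\ell\}|,\qquad\ell=1,\dots,J .
\]
Then $P=\sum_jJ_j\in[2T,4T]$, and $|\{\ell:n_\ell\ge j\}|\le\sigma_j^2/a^2$ for every $j\ge1$. Apply the construction above to these integers, and put
\[
G:=\frac{\sqrt{S(T)}}{56T},\qquad \bar R:=\min\Big\{R_0,\frac G\mu\Big\},\qquad
\gamma:=\frac{\bar R}{2\sqrt{WP}},\qquad\kappa:=\frac a{\sqrt{3W}} .
\]
Fix $x_0\in\gamma X$, and let $h$ be the indicator function of $\gamma X$ plus $\mu\|\cdot-x_0\|^2/2$. Let the $A_i$ select the blocks, and replace each component $f_i$ by $\kappa\gamma f_i(\cdot/\gamma)$. The data given to the method do not depend on the hidden data.

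By \eqref{eq:norm}, $\dom h$ has diameter at most $\bar R$, so (A2) holds. The subgradients are multiplied by $\kappa$, so Lemma~\ref{lem:inst}(d) gives (A3). Lemma~\ref{lem:inst}(a) gives $\phi^*\le\mu\bar R^2/2\le G\bar R/2$.

Apply Lemma~\ref{lem:hide} for each value of the method's random seed, and average. There is a fixed choice of the hidden data for which, with probability at least $1/3$,
\[
\phi(\hat x)\ge\frac{\kappa\gamma W}4=\frac{a\bar R}{8\sqrt{3P}}\ge\frac{\bar R\sqrt{S(2T)}}{8\sqrt{48}\,T}\ge G\bar R .
\]
In that event $\phi(\hat x)-\phi^*\ge G\bar R/2\ge E(T)/(2\cdot56^2)$, which proves a).

Since $J\le P\le4T$, we have $W=\cO(T^3)$ and $n=W^2(P+J)=\cO(T^7)$. This proves b).

If $\sigma_{k+1}=0$, then $n_\ell\le k$, so each block has at most $k+1$ variables. If $\sigma_2=0$, then $n_\ell=1$ and every nonzero unscaled component equals $\max\{0,a_\beta-2q\}$. Each block can then be split into two blocks of one variable. The answers for the two new blocks are determined by the answer for the old one, so a) remains valid. This proves c). \qed

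\end{document}
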